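# Optimal AUC in Noisy Group Testing at Low Prevalence: Premixing and the Limits of Random Pools

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which non-adaptive pooling design maximizes the area under the ROC curve (AUC) in Bayesian group testing. Items are defective independently with known prevalence $\theta$, and the two error probabilities of a test are fixed, known and positive. As $\theta,\varepsilon\to0$ at arbitrary relative speed, we determine to first order the least number of tests per item that gives AUC $1-\varepsilon$, over all designs and population sizes. It is attained by mixing the items into blocks of size about $\max\{1,\varepsilon/\theta\}$ and pooling the blocks at random. We also find the exponent of $1-\mathrm{AUC}$ for large random regular designs with pool size of order $1/\theta$ and growing item degree, on both sides of a critical number of tests. The exponent jumps there, and below the jump it is strictly suboptimal. When $\ln(1/\varepsilon)=o(\ln(1/\theta))$, every design in which two pools share at most one item needs a constant factor more tests than the optimum. For three representative assays, the factor is about two.

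## I. Introduction

Group testing saves tests by applying them to mixtures of specimens [1]. With noisy tests, a natural output is the posterior probability that each item is defective. Sakata and Kabashima [2] treated this probability as a diagnostic variable and measured its quality by the ROC curve and the AUC. They evaluated both by the replica method for random designs in which every pool has $K$ items and every item enters $C$ pools. The design is fixed in their analysis. We ask whether it is a good design for the AUC, and what the best one is.

Optimal designs have mostly been studied for other goals. With sublinearly many defectives, nearly all of them can be recovered at the Shannon capacity of the test [3], [4], and exact-recovery thresholds are known for the standard random designs [4], [5]. At constant prevalence, noiseless exact recovery requires essentially individual testing [6]. The noisy threshold was found by Hintze, Krieg, Scheftelowitsch and Zhu [7], who left the cost of approximate recovery in that regime open.

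Relaxed goals include list decoding [8] and one-sided recovery [9]. Tan, Tan and Scarlett [10] bounded the error rates of two simple decoders on noiseless regular designs. All-or-nothing transitions are known for noiseless Bernoulli and constant-column designs [11], [12].

These results do not determine the optimal AUC. At low prevalence, the AUC can be close to one even when almost no defective item can be identified. In that range we find that it pays to give up the distinction between some items altogether, by mixing them before the pools are formed. We call this *premixing*. Treating a block as one item is as old as [1]. Its optimality for the AUC in a single stage appears to be new.

We obtain three results, for fixed positive error probabilities and in the limit of low prevalence and high AUC.

- We determine the exponent of $1-\mathrm{AUC}$ for the ensemble of [2] under exact Bayesian inference, for pool sizes of order $1/\theta$ and away from one critical point (Theorem 1). No replica symmetry assumption is used.
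- We determine, including its constant, the number of tests needed for a prescribed AUC over all non-adaptive designs (Theorem 2).
- We show that a design must contain two pools with a large intersection if it is to exceed the best subcritical exponent of the random ensemble (Theorem 3).

Sec. II fixes the model, and Sec. III gives bounds for arbitrary designs. Sec. IV analyzes the regular ensemble, and Sec. V solves the design problem. Sec. VI discusses the assumptions. One moment calculation is placed in the Appendix.

## II. Model and settings

There are $N$ items with states $x_i\in\{0,1\}$. A design $G$ is a list of $M$ nonempty pools, and pool $t$ has size $K_t$. We assume the following.

- **A1.** The states are independent, with known prevalence $\Pr(x_i=1)=\theta$.
- **A2.** The design is chosen before testing. It may be random, independently of the states.
- **A3.** Given the states, the results $y_t$ are independent. Their law is $W_1=\mathrm{Bernoulli}(p_{\rm TP})$ if the pool contains a defective item, and $W_0=\mathrm{Bernoulli}(p_{\rm FP})$ otherwise.
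- **A4.** The probabilities $0<p_{\rm FP}<p_{\rm TP}<1$ are fixed and known.

Logarithms are natural. We write
$$\tau=\frac{M}{N\theta},\qquad L=\ln\frac1\theta,\qquad \kappa=\frac1{\min\{p_{\rm FP},1-p_{\rm TP}\}}.$$
Thus $\tau$ is the number of tests per expected defective, and $W_a(y)\ge1/\kappa$ always.

Let $i$ be a uniformly random item, and let $P_a$ be the law of the observation $o=(G,i,\boldsymbol y)$ given $x_i=a$. The AUC of a score is the probability that a draw from $P_1$ scores higher than an independent draw from $P_0$, with ties counted as one half. This is the area under the averaged ROC curve of [2, Sec. IV]. Among all scores, including randomized ones, it is maximized by the likelihood ratio, or equivalently by $\rho_i=\Pr(x_i=1\mid G,\boldsymbol y)$. For this score,
$$\mathcal E:=1-\mathrm{AUC}=\frac12\sum_{o,o'}\min\{P_1(o)P_0(o'),\,P_0(o)P_1(o')\}.\tag{1}$$

We denote entropy, relative entropy and mutual information by $H$, $D$ and $\mathrm{MI}$. The Bhattacharyya coefficient is $B(P,Q)=\sum\sqrt{PQ}$. Put $\beta=1-B(W_0,W_1)$. A pool that is free of defectives with probability $q$ has result law $V_q=qW_0+(1-q)W_1$. Our answers involve three functions:
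$$\begin{aligned}
I(q)&=H(V_q)-qH(W_0)-(1-q)H(W_1),\\
J(q)&=2\ln q\cdot\ln(1-\beta q),\\
J_0(q)&=2\ln q\cdot\ln B(W_1,V_q).
\end{aligned}$$
They are positive on $(0,1)$ and extend continuously by zero to the endpoints. The function $I$ is the information in one test. The functions $J$ and $J_0$ describe the ranking of an item from its own tests when the other members of its pools are known and unknown, respectively.

**Lemma 1.** *The functions $I$ and $J$ are concave. For $0<q<1$ and $0\le a\le1$,*
$$q^{1-a}I(q^a)\ge aI(q),\qquad J_0(q)<\min\{I(q),J(q)\}.\tag{2}$$

*Proof.* Concavity of $I$ follows from that of entropy. With $u=\beta q$,
$$\frac{q^2}{2}J''(q)=-\ln(1-u)-\frac{2u}{1-u}+\frac{u^2\ln(1/q)}{(1-u)^2}.$$
The first and last terms are each at most $u/(1-u)$, the last because $\ln(1/q)\le\ln(1/u)\le(1-u)/u$. Hence $J$ is concave.

Write $q=e^{-\lambda}$ and $\psi(\lambda)=e^\lambda I(e^{-\lambda})$. Differentiation gives $\psi'(\lambda)=D(W_1\|V_q)/q$. The numerator is convex in $q$ and vanishes at zero, so the ratio is nondecreasing in $q$. Thus $\psi$ is concave, with $\psi(0)=0$. The first inequality in (2) is $\psi(a\lambda)\ge a\psi(\lambda)$. Also, $\psi(\lambda)\ge\lambda\psi'(\lambda)$ and Jensen's inequality give
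$$I(q)\ge\lambda D(W_1\|V_q)>-2\lambda\ln B(W_1,V_q)=J_0(q).$$
Finally, strict concavity of the square root gives $B(W_1,V_q)>1-\beta q$, so $J_0(q)<J(q)$. ∎

## III. Bounds on the AUC for arbitrary designs

### A. AUC and the Bhattacharyya coefficient

We work with
$$\mathcal B=B(P_0,P_1)=\frac{\mathbb E\sqrt{\rho_i(1-\rho_i)}}{\sqrt{\theta(1-\theta)}}.$$
This is the average, over items and designs, of the corresponding coefficients $\mathcal B_i(G)$. By concavity, revealing additional information can only decrease it.

Bhattacharyya bounds on the AUC are classical [13]. We need a version whose two sides have the same exponent.

**Lemma 2.** *For every design,*
$$\frac{\mathcal B^2}{66\ln(4/\mathcal B)}\le\mathcal E\le\frac{\mathcal B^2}{2}.$$

*Proof.* Put $u=\sqrt{P_0P_1}$ and $h=\ln(P_1/P_0)$. The summand in (1) equals $u(o)u(o')e^{-|h(o)-h(o')|/2}$, which gives the upper bound.

Let $T=2\ln(4/\mathcal B)$. The set $\{|h|>T\}$ has $u$-mass at most $2e^{-T/2}=\mathcal B/2$. Partition $[-T,T]$ into $n\le5\ln(4/\mathcal B)$ intervals of length at most one, and keep only the pairs whose values of $h$ lie in the same interval. The Cauchy–Schwarz inequality gives $\mathcal E\ge\frac12e^{-1/2}(\mathcal B/2)^2/n$. ∎

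### B. Two constraints on the tests

The first bound below is an AUC analogue of the counting bound for list decoding [8]. The second uses the correlation argument of [14], [6], [7]. An expression similar to $J$, with Chernoff information in place of the Bhattacharyya distance, governs exact recovery in [7]. By Lemma 1, the two bounds hold with a common parameter, however irregular the design is.

**Lemma 3.** *Let $r_t=(1-\theta)^{K_t-1}$, and let $r$ be its average over pools and over the design. Then*
$$\tau\,[I(r)+O(\theta)]\ge\ln\frac1{\theta+\mathcal E}-1,\tag{3}$$
$$\tau\,[J(r)+O(\theta)]\ge-2\ln\mathcal B.\tag{4}$$
*The implied constants depend only on $p_{\rm TP}$ and $p_{\rm FP}$.*

*Proof.* Let $P=\theta P_1+(1-\theta)P_0$. Independence of the states, independence of the noise, and concavity of $I$ give
$$N\theta D(P_1\|P)\le\sum_j\mathrm{MI}(x_j;\boldsymbol y\mid G)\le\mathrm{MI}(\boldsymbol x;\boldsymbol y\mid G)\le M\,I((1-\theta)r).$$
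Let $Z$ be the upper-tail probability of the score under $P$, with ties randomized. It is uniform on $[0,1]$ under $P$, and it has mean $\theta/2+(1-\theta)\mathcal E$ under $P_1$. A nonnegative variable with mean $m$ has differential entropy at most $1+\ln m$. Data processing therefore gives $D(P_1\|P)\ge-1-\ln(\theta+\mathcal E)$. Since $I$ is Lipschitz, (3) follows.

Next, reveal all states except $x_i$. Only the pools of $i$ with no other defective remain informative, so
$$\mathcal B_i(G)\ge\mathbb E\prod_{t\ni i}\bigl(1-\beta\,\mathbf 1\{t\text{ has no other defective}\}\bigr)\ge\prod_{t\ni i}(1-\beta r_t).$$
The last step is Harris's inequality: increasing functions of independent variables are positively correlated [15]. By Jensen's inequality,
$$-\ln\mathcal B\le-\frac1N\,\mathbb E\sum_tK_t\ln(1-\beta r_t).$$
Now (4) follows from $K_t\le1+\theta^{-1}\ln(1/r_t)$ and the concavity of $J$. ∎

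## IV. ROC analysis of the regular ensemble

The *regular ensemble* of [2] is the uniform distribution over designs with distinct pools, each of size $K$, in which every item belongs to $C$ pools. Here $\tau=C/(K\theta)$.

**Theorem 1.** *Assume A1–A4. Consider a sequence of parameters with $\theta\to0$, $K\theta\to\lambda\in(0,\infty)$ and $C\to\infty$, and put $q=e^{-\lambda}$. For each member of the sequence, let $N\to\infty$ through multiples of $K$. In the regular ensemble, the lower and upper limits of $-\ln\mathcal E$ are both*

*(a) $(1+o(1))\,\tau J_0(q)$, if $\limsup\tau I(q)/L<1$;*

*(b) $(1+o(1))\,\tau J(q)$, if $\liminf\tau I(q)/L>1$.*

Thus, below the critical point, the results outside an item's own pools do not improve the exponent. Above it, they are as useful as knowing all the other states.

In this section and the Appendix, $o(1)$ refers to the parameter sequence, and $o_N(1)$ refers to $N\to\infty$ with the parameters fixed. "With high probability" (w.h.p.) means with probability $1-o_N(1)$ for every sufficiently late member of the sequence. Constants may depend on $\lambda$. We put $k=N\theta$, so that $M=\tau k$.

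### A. Configuration model and posterior samples

In the configuration model, $C$ copies of each item are matched uniformly to the $MK$ slots of the pools. For fixed $C$ and $K\ge3$, the probability that no pool contains an item twice and no two pools coincide stays bounded away from zero (see [16]). Conditioning on this event gives the regular ensemble, so statements that hold w.h.p. transfer to it. For example, the expected number of four-cycles is bounded, and hence the pools of a random item w.h.p. meet only in that item.

We use the following *slot comparison*. Fix a labeling of the items with at most five labels. The labels on the slots are distributed as independent draws from the label frequencies, conditioned on having exactly those frequencies. The conditioning event has probability at least $(MK+1)^{-5}$ [17, Ch. 11]. The expectation of a nonnegative function of the slot labels and the test noise is therefore at most $(MK+1)^5$ times its value for independent slots. In particular, Hoeffding's inequality applies to sums over pools, up to this polynomial factor.

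The next lemma is a noisy, doubly regular version of the all-or-nothing transition [11], [12]. It is proved in the Appendix.

**Lemma 4.** *Take parameters as in Theorem 1, and fix $\eta\ge0$ and $0<\delta<1$. Let $R$ be a fixed set of $\lfloor\eta k\rfloor$ items, and let $X$ be the set of defectives outside $R$. Sample $X'$ from the posterior of $X$ given $G$ and the results of the pools that avoid $R$.*

*(a) If $\eta=0$ and $\limsup\tau I(q)/L<1$, then $|X\cap X'|\le\delta k$ w.h.p.*

*(b) If $\liminf\tau q^\eta I(q)/L>1$, then $|X\triangle X'|\le3\delta k$ w.h.p.*

This lemma describes typical items, whereas $\mathcal E$ is determined by exponentially rare ones. The next two subsections pass from one to the other.

### B. Below the critical point

*Proof of Theorem 1(a).* Keeping only the results of the pools of $i$ gives
$$\mathcal B\le B(W_1,V_r)^C+o_N(1),\qquad r=(1-\theta)^{K-1}=q+o(1).$$
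Since $C=(\lambda+o(1))\tau$, Lemma 2 reduces the claim to a matching lower bound on $\mathcal B$.

*Step 1: pinning.* We reveal a bounded number of states to remove correlations, as in [18], [19]. Let $U_j$ consist of the states of $j$ and of all items that share a pool with it. It has at most $CK$ bits.

Choose independent uniform items $i,j_1,\dots,j_{T_0}$. Condition on $G$, $\boldsymbol y$ and these indices, and expand $\mathrm{MI}(U_i;U_{j_1},\dots,U_{j_{T_0}})\le CK$ by the chain rule. For some $T<T_0$, writing $i'=j_{T+1}$, we obtain
$$\mathrm{MI}(U_i;U_{i'}\mid\mathcal F)\le CK/T_0,$$
where $\mathcal F$ consists of $G,\boldsymbol y,i,i',j_1,\dots,j_T$ and $U_{j_1},\dots,U_{j_T}$.

Call an error *negligible* if its expected size tends to zero when $N\to\infty$ and then $T_0\to\infty$, with $\theta,K,C$ fixed. Laws are compared in total variation. By Pinsker's inequality, $U_i$ and $U_{i'}$ are independent given $\mathcal F$, up to a negligible error.

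We condition on the following event, which holds w.h.p. and does not involve the states. The $2C$ pools of $i$ and $i'$ are distinct, no other item belongs to two of them, and none of them contains any of $j_1,\dots,j_T$.

Obtain $\mathcal F_1$ from $\mathcal F$ by forgetting the results of the pools of $i$. Obtain $\mathcal F_2$ by also forgetting those of $i'$. The first operation reweights the posterior by a function of $U_i$, and the second by a function of $U_{i'}$. Both functions take values in $[1,\kappa^C]$. Such reweighting preserves product measures and increases distances by a factor independent of $N$ and $T_0$. Hence, up to negligible errors, $U_i$ and $U_{i'}$ are independent given $\mathcal F_2$, and $U_i$ has the same law given $\mathcal F_1$ as given $\mathcal F_2$.

*Step 2: switching.* Put $n=C(K-1)$. List the $2n$ other members of the $2C$ pools, pool by pool, with the pools of $i$ first and otherwise in random order.

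Permuting the list redistributes these items among the $2C$ pools. This is a measure-preserving bijection of the conditioned ensemble. It changes neither the other pools nor the set of revealed items, so it does not change the posterior of $\boldsymbol x$ given $\mathcal F_2$. The posterior of the listed states is therefore a random measure whose distribution is invariant under permutations of the coordinates.

By Step 1, its first $n$ coordinates are independent of its last $n$, up to a negligible error. By invariance, the same holds for every split into two halves. For $l\le n$, we can put coordinate $l$ in one half and coordinates $1,\dots,l-1$ in the other. Induction on $l$ shows that the first $n$ coordinates are mutually independent, up to a negligible error.

Define
$$m_j=\Pr(x_j=1\mid\mathcal F_2),\qquad Q_t=\prod_{j\in t\setminus\{i\}}(1-m_j).$$
The information $\mathcal F_1$ is independent of $x_i$. Given $\mathcal F_1$, the results of the pools of $i$ have law $W_1^{\otimes C}$ if $x_i=1$. If $x_i=0$, their law is $\bigotimes_{t\ni i}V_{Q_t}$ up to a negligible error. Thus, again up to a negligible error,
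$$\mathcal B\ge\mathbb E\prod_{t\ni i}B(W_1,V_{Q_t})\ge\exp\Bigl\{\mathbb E\sum_{t\ni i}\ln B(W_1,V_{Q_t})\Bigr\}.\tag{5}$$

*Step 3: concentration of $Q_t$.* Let $\mu$ be the posterior given $(G,\boldsymbol y)$. The revealed states partition its domain into at most $2^{T_0CK}$ cells $\sigma$. For any set $\mathcal A$ of pairs of configurations,
$$\sum_\sigma\frac{(\mu\otimes\mu)(\mathcal A\cap\sigma^2)}{\mu(\sigma)}\le2^{T_0CK}\sqrt{(\mu\otimes\mu)(\mathcal A)},$$
because each numerator is at most $\mu(\sigma)^2$. The left side is the conditional probability that $(X,X'')\in\mathcal A$, where $X''$ is a posterior sample given $\mathcal F$. Lemma 4(a) therefore gives $|X\cap X''|\le\delta k$ w.h.p.

Before the conditioning in Step 1, the item $j$ at any fixed position of the list is uniform, by regularity. Since $\mathcal F_2$ contains less information than $\mathcal F$,
$$\mathbb Em_j^2\le\mathbb E\Pr(x_j=1\mid\mathcal F)^2=\frac{\mathbb E|X\cap X''|}{N}+o_N(1)\le\delta\theta+o_N(1).$$
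Also $\mathbb Em_j=\theta$. For distinct $j,l\in t\setminus\{i\}$, Step 2 shows that $\mathbb Em_jm_l$ differs negligibly from $\mathbb Ex_jx_l=\theta^2$. Hence $\sum_{j\in t\setminus\{i\}}m_j$ has mean $(K-1)\theta$ and variance at most $K\theta\delta$ plus a negligible error. Since $|Q_t-e^{-\sum m_j}|\le\frac12\sum m_j^2$, we obtain
$$\mathbb E|Q_t-q|\le O(\sqrt\delta)+o(1)$$
up to a negligible error. The function $r\mapsto\ln B(W_1,V_r)$ is Lipschitz, so (5) gives
$$\liminf_N\ln\mathcal B\ge C\,[\ln B(W_1,V_q)-O(\sqrt\delta)-o(1)].$$
As $\delta$ is arbitrary, the claim follows. ∎

### C. Above the critical point

*Proof of Theorem 1(b).* The upper bound on $-\ln\mathcal E$ follows from (4) and Lemma 2. For the lower bound, we let a preliminary estimate stand in for the other states, as is done for exact recovery in [4], [7].

Fix $\eta>0$ small enough for Lemma 4(b), and take $\delta=\eta^2$. By the symmetry of the ensemble, $\mathcal E$ is unchanged if $i$ is drawn uniformly from $R$. Use the randomized score
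$$\Lambda_i=\prod_{t\ni i,\ t\cap X'=\emptyset}\sqrt{W_1(y_t)/W_0(y_t)}.$$

We first work in the configuration model. Represent the noise by independent variables $\xi_t^a\sim W_a$, so that $y_t=\xi_t^a$ when pool $t$ has true state $a$. Call a slot $v$ occupied by an item of $R$ *spoiled* if its pool $t$ contains another such slot or meets $X\triangle X'$. For $a\in\{0,1\}$, set
$$u_v^a=\begin{cases}\sqrt\kappa&\text{if $v$ is spoiled},\\ 1&\text{if $v$ is not spoiled and $t$ meets $X$},\\ \sqrt{W_{1-a}(\xi_t^a)/W_a(\xi_t^a)}&\text{otherwise}.\end{cases}$$
Then $\Lambda_i^{1-2x_i}\le\prod_{v\text{ of }i}u_v^{x_i}$ for every $i\in R$.

By the slot comparison, the fraction of these slots spoiled for the first reason is $O(\eta)$ w.h.p. By Lemma 4(b), at most $3\eta^2kC$ further slots are spoiled, which is also a fraction $O(\eta)$. The square root in the last case has mean $1-\beta$. Another use of the slot comparison shows that the average $\bar u^a$ over the slots of $R$ satisfies, w.h.p.,
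$$\bar u^a\le b_\eta:=1-\beta q+O(\eta)+o(1).$$

The variables $u_v^a$ do not depend on which item of $R$ occupies which of these slots. Conditionally on them, the slots are thus divided uniformly at random into groups of $C$. The average
$$F_a=\frac1{|R|}\sum_{i\in R}\prod_{v\text{ of }i}u_v^a$$
has conditional mean $(\bar u^a)^C+o_N(1)$ and conditional variance $o_N(1)$, since sampling $2C$ slots with or without replacement differs by $o_N(1)$. Hence $F_a\le b_\eta^C+o_N(1)$ w.h.p.

This statement transfers to the regular ensemble, and $F_a\le\kappa^{C/2}$ always. The design and the variables $u_v^a$ are independent of the states in $R$. Therefore, in that ensemble,
$$\mathbb E[\Lambda_i^{1-2a}\mid x_i=a]\le\mathbb EF_a\le b_\eta^C+o_N(1).$$
Markov's inequality, applied to the ratio of two independent scores, gives
$$\mathcal E\le\mathbb E[\Lambda_i\mid x_i=0]\;\mathbb E[\Lambda_i^{-1}\mid x_i=1]\le b_\eta^{2C}+o_N(1).$$
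Since $C=(\lambda+o(1))\tau$ and $\eta$ is arbitrarily small, the claim follows. ∎

## V. Optimal design by premixing

### A. The number of tests

Let $\tau^*(\theta,\varepsilon)$ be the infimum of $\tau$ over all $N$ and all designs with $\mathcal E\le\varepsilon$. The corresponding number of tests per item is $\theta\tau^*$.

**Theorem 2.** *Assume A1–A4, and put $\ell=\ln(1/\varepsilon)$. As $\theta\to0$ and $\varepsilon\to0$, with no relation required between them,*
$$\tau^*(\theta,\varepsilon)=(1+o(1))\min_{0<q<1}\max\left\{\frac{\min\{\ell,L\}}{I(q)},\ \frac{\ell}{J(q)}\right\}.\tag{6}$$
*This value is attained to first order by dividing a sufficiently large population into blocks of size $b=\max\{1,\lfloor\varepsilon/\theta\rfloor\}$ and applying a regular ensemble to the blocks.*

*Proof.* Denote the minimum in (6) by $\Phi$. It is of order $\ell$.

Consider any design with $\mathcal E\le\varepsilon$ and $\tau\le\Phi$. Lemmas 2 and 3 give
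$$\tau[I(r)+O(\theta)]\ge\min\{\ell,L\}-2,\qquad\tau[J(r)+O(\theta)]\ge(1-o(1))\ell.$$
Since $\tau=O(\ell)$, the second inequality keeps $r$ in a compact subset of $(0,1)$. There, $I$ and $J$ are bounded away from zero, so the $O(\theta)$ terms contribute factors $1+o(1)$. Hence $\tau\ge(1-o(1))\Phi$.

The minimizers in (6) also stay in a compact subset of $(0,1)$, because they satisfy $J(q)\ge\ell/\Phi$. For the construction, it is thus enough to treat sequences along which they converge to some $q=e^{-\lambda}$.

Call a block defective if it contains a defective item. The blocks satisfy A1 with prevalence
$$\theta'=1-(1-\theta)^b\le b\theta,\qquad\ln(1/\theta')=\min\{\ell,L\}+O(1).$$
Fix $\delta>0$. Pool the blocks by the regular ensemble with $K=\lceil\lambda/\theta'\rceil$ and $C=\lceil(1+\delta)\lambda\Phi\rceil$. The number of tests per expected defective block is $\tau'=(1+\delta+o(1))\Phi$, and $\tau\le\tau'$.

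The first term in (6) ensures that Theorem 1(b) applies to the blocks. The second then shows that, with sufficiently many blocks, their AUC error satisfies
$$\mathcal E'\le e^{-(1+\delta-o(1))\ell}\le\varepsilon/2.$$

Give each item the score of its block. A defective item has the score distribution of a defective block. A non-defective item has that distribution with probability $\pi=1-(1-\theta)^{b-1}\le\varepsilon$, and otherwise has the distribution of a non-defective block. Thus
$$\mathcal E\le(1-\pi)\mathcal E'+\pi/2\le\varepsilon.$$
As $\delta$ is arbitrary, (6) follows. ∎

Premixing raises the prevalence until the available tests suffice to decode the blocks jointly. Its cost is that a fraction at most $\varepsilon$ of the non-defective items share a block with a defective one. The pools still contain about $\lambda/\theta$ items.

### B. Necessity of large intersections

Define
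$$E^*=\max_q\min\{I(q),J(q)\},\qquad E_0=\max_qJ_0(q).$$
Lemma 1 gives $E_0<E^*$. For $\varepsilon\ge\theta$, Theorem 2 reads $\tau^*\sim\ell/E^*$, whereas the subcritical regular ensemble has exponent at most $(1+o(1))\tau E_0$.

One might try to close this gap with irregular degrees, algebraic constructions or spatial coupling. None of these can help unless it produces large intersections between pools.

**Theorem 3.** *Assume A1–A4. For every $\delta>0$, there are $A,\tau_0,\theta_0>0$ such that the following holds for all $N$, $\theta\le\theta_0$ and $\tau\ge\tau_0$. If every two pools in the list share at most $e^{-A\tau}/\theta$ items, then*
$$\mathcal E\ge e^{-(E_0+\delta)\tau}.$$

*Proof.* Since $\mathcal B$ is an average over designs, it suffices to bound it for a fixed design. Take a small $\eta>0$, and put
$$d=\tau/\eta^2,\qquad A=4\eta^{-2}\ln\kappa,\qquad\omega=e^{-A\tau}=\kappa^{-4d}.$$
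We assume throughout that $\tau$ is large in terms of $\eta$.

*Step 1: removal of large pools and degrees.* Reveal each state independently with probability $\eta$. A pool *survives* if it contains no revealed defective, which has probability at most $e^{-\eta\theta K_t}$.

The expected total size of the surviving pools is at most $M/(\eta\theta)=N\tau/\eta$. Hence the expected number of items in more than $d$ surviving pools is at most $\eta N$. The expected number of items in surviving pools of size greater than $d/\theta$ is at most
$$M(d/\theta)e^{-\eta d}=N\tau d\,e^{-\tau/\eta}\le\eta N.$$

Reveal both kinds of items as well. Then delete the revealed items, the pools that contain a revealed defective, and the pools left empty. Given the revealed data, the remaining states are still independent with prevalence $\theta$. The remaining design $\tilde G$ has at most $M$ pools, pool sizes at most $d/\theta$, item degrees at most $d$, and intersections at most $\omega/\theta$. By Markov's inequality, it retains at least $(1-6\eta)N$ items with probability at least $1/2$.

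*Step 2: the other tests say little.* We show that every item $i$ of $\tilde G$ satisfies
$$\mathcal B_i(\tilde G)\ge\frac18\prod_{t\ni i}B(W_1,V_{r_t}),\tag{7}$$
where $K_t$ and $r_t$ now refer to $\tilde G$.

Let $\Gamma$ be the set of items other than $i$ that lie in exactly one pool of $i$, so that $\theta|\Gamma|\le d^2$. Reveal all states outside $\Gamma\cup\{i\}$. With probability at least $1-d^2\omega\ge1/2$, no pool of $i$ contains a revealed defective. Fix revealed data with this property.

Let $w$ be the results of the pools of $i$. Let $z$ be the results of the other pools that contain no revealed defective. All remaining results are independent noise.

Given $x_i=1$, the coordinates of $w$ are independent with law $W_1$. Given $x_i=0$, they are independent with laws $V_{r_t'}$, where $|r_t'-r_t|\le d\omega$. The Bhattacharyya coefficient of $w$ is therefore at least half the product in (7).

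For $X\subseteq\Gamma$, let $\partial X$ be the set of pools recorded in $z$ that meet $X$. Let $P_*$ be the law of $z$ when $\Gamma$ has no defectives. The likelihood ratios of $z$ for defective sets $X$ and $X'$, relative to $P_*$, have inner product $\chi^{|\partial X\cap\partial X'|}$, where $\chi=\sum_yW_1(y)^2/W_0(y)\in[1,\kappa]$. Conditioning on $(x_i,w)$ multiplies the prior on $\Gamma$ by a density at most $\kappa^d$. Thus the chi-square divergence of the law of $z$ given $(x_i,w)$ from $P_*$ is at most
$$\kappa^{2d}\,\mathbb E\bigl[\kappa^{|\partial X\cap\partial X'|}-1\bigr],\tag{8}$$
where $X$ and $X'$ are independent draws from the prior on $\Gamma$.

We have $|\partial X'|\le d|X'|$, and each pool in $\partial X'$ meets $\Gamma$ in at most $d\omega/\theta$ items. So at most $d^2\omega|X'|/\theta$ items of $\Gamma$ can contribute to $|\partial X\cap\partial X'|$, and each contributes at most $d$. With $s=d^2\omega\kappa^d$, averaging first over $X$ and then over $X'$ gives
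$$\mathbb E\kappa^{|\partial X\cap\partial X'|}\le\mathbb Ee^{s|X'|}\le\exp\{d^2(e^s-1)\}.$$
Hence (8) is $O(d^4\kappa^{-d})$, uniformly in $(x_i,w)$. For every $w$, the two conditional laws of $z$ are then within total variation $1/2$, so their Bhattacharyya coefficient is at least $1/2$. The three factors $1/2$ give (7).

*Step 3: averaging.* As in Lemma 3,
$$-K_t\ln B(W_1,V_{r_t})\le E_0/(2\theta)+O(1).$$
Apply Jensen's inequality to (7) over the items of $\tilde G$, and use Step 1. We obtain
$$\mathcal B\ge\frac{1-6\eta}{16}\exp\left\{-\frac{\tau\,[E_0/2+O(\theta)]}{1-6\eta}\right\}.$$
For small $\eta$ and $\theta_0$ and large $\tau_0$, Lemma 2 completes the proof. ∎

**Remark 1.** For $\varepsilon\ge\theta$, two pools through the same block in Theorem 2 share at least $b=e^{-\Theta(\tau)}/\theta$ items. The intersection bound in Theorem 3 therefore has the right form. We have not optimized $A$.

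### C. Effectiveness of premixing

**Corollary 1.** *Assume A1–A4, fix $0\le\gamma<1$, and let $\theta,\varepsilon\to0$ with $\ln(1/\varepsilon)=o(\ln(1/\theta))$. Every design with AUC at least $1-\varepsilon$ in which two pools share at most $\theta^{-\gamma}$ items satisfies*
$$\tau\ge\bigl(E^*/E_0-o(1)\bigr)\,\tau^*(\theta,\varepsilon),\qquad\text{where }E^*/E_0>1.$$

*Proof.* Theorem 2 gives $\tau^*\sim\ell/E^*$, so $\tau\to\infty$. We may assume that $\tau\le\ell/E_0=o(L)$. Then $\theta^{-\gamma}\le e^{-A\tau}/\theta$ eventually, for every fixed $A$. Theorem 3 gives $\tau\ge\ell/(E_0+\delta)$ eventually, for every $\delta>0$. ∎

The table evaluates these constants numerically for the three assays used in [2].

| $p_{\rm TP}$ | $p_{\rm FP}$ | Capacity $\max_qI(q)$ | $E^*$ | $E_0$ | $E^*/E_0$ |
|---|---|---|---|---|---|
| 0.98 | 0.01 | 0.62 | 0.62 | 0.32 | 1.9 |
| 0.95 | 0.10 | 0.43 | 0.39 | 0.21 | 1.8 |
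| 0.90 | 0.05 | 0.43 | 0.39 | 0.18 | 2.2 |

The constant $E^*$ equals the Shannon capacity exactly when $J\ge I$ at the capacity-achieving value of $q$. This holds in the first row. For the two noisier assays, the limit is set by items whose own tests are misleading or masked by other defectives.

## VI. Summary and Conclusion

We determined the first-order cost of a high AUC in noisy non-adaptive group testing at low prevalence. Suitably tuned regular ensembles attain it when $\varepsilon\le\theta$, and they attain it for larger $\varepsilon$ after premixing. When $\ln(1/\varepsilon)=o(\ln(1/\theta))$, designs without four-cycles lose a constant factor, even under exact Bayesian inference.

The assumptions delimit these conclusions as follows.

- **A1.** The formulas are asymptotic as $\theta\to0$ and $\mathrm{AUC}\to1$. They do not give the gain at a particular prevalence, or the population size needed to approach it. Theorem 1 does not cover the critical case $\tau I(q)\sim L$.
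- **A2.** Adaptive designs are not considered. The decoder uses the exact posterior of the blocks, and we do not claim that belief propagation attains (6). Combining premixing with the spatial coupling of [4] is a natural approach to efficient decoding.
- **A3–A4.** The error probabilities do not depend on pool size, so dilution is excluded. The proofs use $\kappa<\infty$ and do not cover perfect sensitivity or specificity.

## Appendix: Details of the moment calculation

*Proof of Lemma 4.* We work in the configuration model and use conditional information densities in the manner of [3].

Let $\phi$ be the prior of $X$. Call a set *typical* if its size is within $N^{2/3}$ of $\theta(N-|R|)$. Both $X$ and $X'$ have law $\phi$, so we may restrict attention to typical sets. For $S\subseteq X$, put
$$a=\max\{0,1-|S|/k\},\qquad I_a=q^{1-a}I(q^a).$$
Let $\boldsymbol y$ now denote only the results of the pools that avoid $R$. With products over these pools, define
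$$f_X(\boldsymbol y)=\prod_tW_{\mathbf 1\{t\cap X\ne\emptyset\}}(y_t),\qquad g_S(\boldsymbol y)=\prod_{t\cap S\ne\emptyset}W_1(y_t)\prod_{t\cap S=\emptyset}V_{q^a}(y_t).$$

### A. Two estimates

Fix $\zeta>0$. For typical $X,X'$ with $S=X\cap X'$, label the items by membership in $R$, $S$, $X\setminus S$, $X'\setminus S$, or none of these. For independent slots, consider the events that a pool avoids each of the first four sets. Their joint law is within $o(1)$ of that of independent events with probabilities $q^\eta$, $q^{1-a}$, $q^a$ and $q^a$, uniformly in the sets.

The sum $\sum_{\boldsymbol y}f_Xf_{X'}/g_S$ factorizes over pools. A pool that meets $R$ or $S$ contributes one. Any other pool contributes $\sum_yW_Z(y)W_{Z'}(y)/V_{q^a}(y)\le\kappa$, where $Z$ and $Z'$ indicate whether it meets $X$ and $X'$. If $Z$ and $Z'$ are independent and each vanishes with probability $q^a$, this expression has mean one. The slot comparison therefore gives, for late parameters and large $N$,
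$$\mathbb E_G\sum_{\boldsymbol y}\frac{f_Xf_{X'}}{g_S}\le e^{\zeta M}.\tag{9}$$

Next, fix a typical $X$ and any $S\subseteq X$, and generate the results from $X$. For independent slots, $\ln(f_X/g_S)$ is a sum of $M$ independent terms in $[-\ln\kappa,\ln\kappa]$, each with mean $q^\eta I_a+o(1)$. By Hoeffding's inequality and the slot comparison, the bound
$$\bigl|\ln(f_X/g_S)-Mq^\eta I_a\bigr|\le\zeta M\tag{10}$$
fails with probability at most $2(MK+1)^5\exp\{-M\zeta^2/(8\ln^2\kappa)\}$. There are at most $2^{2k}$ subsets $S$, and $M/k=\tau\to\infty$. Hence (10) holds w.h.p. for all $S\subseteq X$ simultaneously.

Write $p_G=\sum_X\phi(X)f_X$. Given $G$, the joint law of $(X,X',\boldsymbol y)$ is
$$\phi(X)\phi(X')\,\frac{f_X(\boldsymbol y)f_{X'}(\boldsymbol y)}{p_G(\boldsymbol y)}.\tag{11}$$
The two parts of the lemma use different lower bounds on this denominator.

### B. Part (a)

Here $\eta=0$. Since $g_\emptyset$ is a probability distribution, $p_G(\boldsymbol y)\ge g_\emptyset(\boldsymbol y)/N$ with probability at least $1-1/N$. Apply (10) to $S$ and to $\emptyset$, and use $I_a\ge aI(q)$ from (2). W.h.p.,
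$$p_G\ge N^{-1}g_S\exp\{-M[(1-a)I(q)+2\zeta]\}.$$
Under $\phi\otimes\phi$, the probability that $|S|=s\ge1$ is at most $\binom Ns\theta^{2s}\le e^{k-sL}$. By (9) and (11), the probability that $|S|=s$ and the preceding events hold is therefore at most
$$N\exp\bigl\{M\bigl[(1-a)(I(q)-L/\tau)+3\zeta+1/\tau\bigr]\bigr\}.$$
If $s>\delta k$, then $1-a\ge\delta$. For small $\zeta$, the bracket is eventually below a negative constant. Summing over the at most $N$ values of $s$ proves (a).

### C. Part (b)

By (10) and (2), w.h.p.,
$$p_G\ge\phi(X)f_X\ge\phi(X)\,g_S\exp\{M[aq^\eta I(q)-\zeta]\}.$$
Fix $X'$ and a value of $|S|$ with $a\ge\delta$. There are at most $2^{2k}$ choices of $S$, and $|X\setminus S|\le ak+N^{2/3}$. Hence there are at most $\exp\{k[aL+O(1)]\}$ choices of $X$.

Insert the bound on $p_G$ into (11), apply (9), and sum over $X$ and $X'$. The probability that $|S|$ takes this value and the preceding events hold is at most
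$$\exp\bigl\{M\bigl[a(L/\tau-q^\eta I(q))+2\zeta+O(1/\tau)\bigr]\bigr\}.$$
For small $\zeta$, the bracket is again eventually below a negative constant. Summing over $|S|$ shows that $a<\delta$ w.h.p. In that case, $|X\triangle X'|\le2\delta k+2N^{2/3}\le3\delta k$. ∎
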